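# The Minimax Cost of the Bellman Tolerance in Pessimistic Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial offline reinforcement learning (RL) scores a policy by the worst critic whose squared Bellman residual is at most $\epsilon$. For $\zeta$-Hölder actors and critics in dimension $d$, Wu et al. (2024) bound the excess risk of this objective by $\delta_n+\sqrt\epsilon$ up to logarithms, where $\delta_n=n^{-\zeta/(2\zeta+d)}$. We determine how the minimax excess risk depends on $\epsilon$ under bounded concentrability. For $\sqrt\epsilon\le\delta_n$, it has the order of the ordinary minimax regret plus $\sqrt\epsilon$, so the second term is necessary. Beyond this point it decreases in $\epsilon$. Its order is then $\epsilon^{-d/(4\zeta)}n^{-1/2}$ if $\zeta>d/2$, and $\delta_n^2/\sqrt\epsilon+n^{-\zeta/d}$ if $\zeta<d/2$. The bounds match up to constants, and the upper bound needs coverage of only one policy. The peak at $\sqrt\epsilon=\delta_n$ is caused by pessimism itself: it occurs even when the dynamics, the data distribution and the return of every candidate policy are known. Up to logarithms, it also occurs when the only decision is whether to leave the behavior policy at a single state.

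## 1 Introduction

An offline learner cannot try a policy before recommending it. Pessimistic methods therefore keep every critic that nearly satisfies the Bellman equation and judge each policy by the least favorable one (Xie et al. 2021; Cheng et al. 2022). The tolerance $\epsilon$ controls how many critics are kept.

Wu et al. (2024) take the population version of this game as their target. Their loss compares the learned policy with the best policy at the same tolerance. For $\zeta\ge1$, their Theorem 4.1 bounds this loss by $\delta_n\,\mathrm{polylog}(n)+\sqrt\epsilon$, and they argue for tightness by comparison with the regression rate of Stone (1982).

This comparison leaves both terms unexplained. The objective is a scalar functional of the environment, and such functionals are often easier to estimate than a regression function. The term $\sqrt\epsilon$ does not vanish as $n$ grows, although both policies face the same adversary. Table 1 shows when each term is needed.

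| Regime | Wu et al., up to logarithms | Minimax order |
|---|---|---|
| $\sqrt\epsilon\le\delta_n$ | $\delta_n$ | ordinary regret $+\sqrt\epsilon$ |
| $\sqrt\epsilon\asymp\delta_n$ | $\delta_n$ | $\delta_n$ |
| $\sqrt\epsilon\ge\delta_n$, $\zeta>d/2$ | $\sqrt\epsilon$ | $\epsilon^{-d/(4\zeta)}n^{-1/2}$ |
| $\sqrt\epsilon\ge\delta_n$, $\zeta<d/2$ | $\sqrt\epsilon$ | $\delta_n^2/\sqrt\epsilon+n^{-\zeta/d}$ |

*Table 1: Excess risk on a $d$-dimensional state-action space.*

Our contributions are the following.

- We prove the lower bounds in Table 1 without logarithmic loss.
- We give a learner that attains them. Its error is $O(\delta_n)$ for every $\epsilon\le1$ and every $\zeta>0$, with no additive $\sqrt\epsilon$.
- We prove a lower bound $\min\{\sqrt\epsilon,\delta_n^2/\sqrt\epsilon\}/\log^2n$ that needs only two comparators and allows the learner to output any policy.

**Technical Contribution.** The adversary has a fixed budget of Bellman residual. Where its critic touches the boundary of the class, it must spend part of this budget on fine-scale variation of the Bellman target. Both the reward and the policy contribute to that variation. Their cross term enters the objective multiplied by $1/\sqrt\epsilon$ and is invisible in the return. We build games in which this effect can be computed exactly. For the upper bound, we discretize only the test functions used to measure the residual, which makes the discretization error second order.

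## 2 Related Works

**Offline RL.** The objective combines Bellman-consistent pessimism (Xie et al. 2021) with relative pessimism (Cheng et al. 2022). Nonparametric guarantees for value functions or returns appear in Nguyen-Tang et al. (2022), Chen and Qi (2022), and Ji et al. (2023). Wang, Qi, and Wong (2024) show that a return can be estimated at rate $n^{-1/2}$ given enough smoothness. Recent lower bounds include Haußmann, Çelikok, and Kandemir (2026), Wang, Blanchet, and Glynn (2026), and Liu, Snyder, and Wei (2026). Those concern values or regret, and regret is trivial in our main example. We know of no published lower bound for the loss of Wu et al.

**Functional Estimation.** The moment-matching method behind Theorem 4.3 comes from Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011). Rates of the form curvature times $\delta_n^2$ are familiar for smooth functionals in Gaussian models (Koltchinskii and Zhilova 2021). The term $n^{-\zeta/d}$ is the usual cost of learning a distribution against Hölder test functions, and Lemma 5.4 adapts the standard argument (Singh et al. 2018). Our variational estimate of the squared residual follows Antos, Szepesvári, and Munos (2008) and Dai et al. (2018).

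## 3 Preliminaries

### 3.1 Reinforcement Learning

The state space $\mathcal S\subset[0,1]^d$ is compact. There are at most three actions, so $d$ also bounds the dimension of $\mathcal S\times\mathcal A$. Any larger fixed bound on the number of actions gives the same results. Rewards lie in $[0,1]$ and have mean $\bar r$. The discount is $\gamma\in(0,1)$ and the initial distribution is $\nu$.

For a policy $\pi$, write $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$ and
$$P^\pi f(s,a)=\mathbb E[f(s',\pi)\mid s,a],\qquad \mathcal T^\pi f=\bar r+\gamma P^\pi f.$$
Let $Q^\pi$, $J(\pi)$ and $\rho^\pi$ be its action-value function, return and normalized discounted occupancy measure.

The symbol $\mu$ denotes both the behavior policy and its occupancy measure, and $\|\cdot\|$ is the $L_2(\mu)$ norm. Put $w^\pi=d\rho^\pi/d\mu$ and $\mathcal C(\pi;\mu)=\|w^\pi\|_\infty$. The data are $n\ge2$ independent transitions $(s,a,r,s')$ with $(s,a)\sim\mu$, and $\mathbb E_n$ is their empirical mean.

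### 3.2 Hölder Classes

Let $\zeta>0$ and $\ell=\lceil\zeta\rceil-1$. Define $|f|_\zeta$ as the largest of the sup norms of the partial derivatives of orders $1,\dots,\ell$ and the $(\zeta-\ell)$-Hölder constants of those of order $\ell$. Set
$$\mathcal H(B)=\{f:[0,1]^d\to[0,1]\ :\ |f|_\zeta\le B\},\qquad p=d/\zeta.$$
This class is convex and compact. Its sup-norm metric entropy at scale $t$ is $O(t^{-p})$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Note that $n\delta_n^2=\delta_n^{-p}$.

## 4 Main Results

### 4.1 Adversarial Offline RL

Write $\tau=\sqrt\epsilon$. The risk studied by Wu et al. is
$$\widetilde{\mathcal R}(\pi,\epsilon)=\max_{f\in\mathcal F:\ \|f-\mathcal T^\pi f\|\le\tau}\mathcal R(\pi,f),\qquad \mathcal R(\pi,f)=\mathbb E_\mu[f(s,a)-f(s,\pi)].$$
We omit $\epsilon$ when it is fixed.

### 4.2 Technical Assumptions

**Assumption 4.1 (Smoothness).** The class $\mathcal F$ consists of all $f$ whose sections $f(\cdot,a)$ extend to members of $\mathcal H(1)$. The class $\Pi$ is a closed set of policies whose sections $\pi(a|\cdot)$ extend to members of $\mathcal H(B)$.

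**Assumption 4.2 (Completeness).** $\mathcal T^\pi\mathcal F\subset\mathcal F$ for every $\pi\in\Pi$.

**Assumption 4.3 (Coverage).** $\mathcal C(\pi;\mu)\le\bar C$ for every $\pi\in\Pi$.

Assumption 4.1 corresponds to a Hölder radius equal to the reward bound, with values divided by that bound. Iterating $\mathcal T^\pi$ shows that $Q^\pi\in\mathcal F$.

Fix $\bar C\ge8/(1-\gamma)$ and a sufficiently large $B\ge B_0(d,\zeta)$. Implicit constants depend only on $d,\zeta,\gamma,B,\bar C$. Define
$$\mathfrak M(n,\epsilon)=\sup_{\mathcal S,\mathcal A,\Pi}\ \inf_{\widehat\pi}\ \sup_{\mathrm{MDP},\,\mu}\ \mathbb E\Big[\widetilde{\mathcal R}(\widehat\pi,\epsilon)-\min_{\pi\in\Pi}\widetilde{\mathcal R}(\pi,\epsilon)\Big].$$
The suprema are subject to Assumptions 4.1–4.3. The infimum is over possibly randomized learners with output in $\Pi$. By Lemma 5.1 below, $\mathfrak M(n,0)$ is $1-\gamma$ times the ordinary minimax regret.

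### 4.3 The Minimax Excess Risk

**Theorem 4.1.** *There is a constant $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$,*
$$\mathfrak M(n,\epsilon)\asymp\begin{cases}\mathfrak M(n,0)+\sqrt\epsilon,&\sqrt\epsilon\le\delta_n,\\[2pt] \epsilon^{-d/(4\zeta)}n^{-1/2},&\sqrt\epsilon\ge\delta_n,\ \zeta>d/2,\\[2pt] \delta_n^2/\sqrt\epsilon+n^{-\zeta/d},&\sqrt\epsilon\ge\delta_n,\ \zeta<d/2.\end{cases}$$
*For $\zeta=d/2$, the last formula holds with an extra factor $\log n$ in the upper bound. For every $\zeta>0$, $\sup_{\epsilon\le\epsilon_0}\mathfrak M(n,\epsilon)\asymp\delta_n$.*

The hardest tolerance, $\epsilon\asymp\delta_n^2$, is the largest one at which the first term of the earlier bound still dominates. At a fixed small tolerance and $\zeta>d/2$, the rate is parametric. The theorem does not evaluate $\mathfrak M(n,0)$ beyond the bounds $n^{-\zeta/d}\lesssim\mathfrak M(n,0)\lesssim\delta_n$.

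The upper bound holds under partial coverage. To state it, put
$$\omega_n=n^{-1/p}+\frac1{\sqrt n}\int_{n^{-1/p}}^1u^{-p/2}du,\qquad \Delta_n(t)=\omega_n+\frac1{t\sqrt n}\int_0^t(u\vee\delta_n)^{-p/2}du.$$
The function $\Delta_n$ is nonincreasing and $\Delta_n\lesssim\delta_n$. For $\delta_n\le t\le1$, it is at least $\delta_n^2/t$ and at least $t^{-p/2}n^{-1/2}$.

**Theorem 4.2.** *Suppose Assumptions 4.1 and 4.2 hold and $0\le\epsilon\le1$. There is a learner such that, for every $\pi^*\in\Pi$ with $\mathcal C(\pi^*;\mu)\le\bar C$,*
$$\mathbb E[\widetilde{\mathcal R}(\widehat\pi)-\widetilde{\mathcal R}(\pi^*)]\lesssim\Delta_n(\tau\vee\delta_n).$$
*If $\Pi$ is finite and $\tau\ge\delta_n$, the same learner also has error $O\big(|\Pi|(\delta_n^2/\tau+\omega_n)\big)$.*

Neither the learned policy nor a neighborhood of the comparator has to be covered.

For $\tau\ge\delta_n$, the learner is defined as follows. Let $\mathcal G$ be a minimal sup-norm $\delta_n$-net of $\mathcal F-\mathcal F$. Set $\Lambda=\sqrt{\bar C}/(2\tau)$ and
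$$D_{\pi,f}=f(s,a)-r-\gamma f(s',\pi),\qquad \widehat{\mathcal E}(\pi,f)=\max_{g\in\mathcal G}\mathbb E_n[2gD_{\pi,f}-g^2].$$
The output $\widehat\pi$ minimizes over $\Pi$ the penalized objective
$$\widehat{\mathcal R}(\pi)=\max_{f\in\mathcal F}\Big\{\mathbb E_n[f(s,a)-f(s,\pi)]-\Lambda\big(\widehat{\mathcal E}(\pi,f)-\epsilon\big)_+\Big\}.$$
For $\tau<\delta_n$, run the same learner with tolerance $\delta_n^2$.

### 4.4 Two Policies and Unrestricted Learners

The lower bounds in Theorem 4.1 choose a difficult class $\Pi$ and require the output to lie in it. The next result applies also to the full Hölder class of policies and to neural actors outside that class.

**Theorem 4.3.** *For all large $n$ and all $0<\epsilon\le\epsilon_0$, there is a family of MDPs with the following properties.*

1. *They share the initial state $s_0$, the transitions and the uniform behavior policy $\mu$. Every policy satisfies completeness and has concentrability at most $4$.*
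2. *There is a smooth policy $\pi_+$ that differs from $\mu$ only at $s_0$. The gain $J(\pi_+)-J(\mu)$ is the same positive number throughout the family.*
3. *Every learner, whatever policies it may output, satisfies on some member of the family*
$$\mathbb E\Big[\widetilde{\mathcal R}(\widehat\pi)-\min\{\widetilde{\mathcal R}(\mu),\widetilde{\mathcal R}(\pi_+)\}\Big]\gtrsim\frac{\min\{\tau,\ \delta_n^2/\tau\}}{\log^2n}.$$

Thus the term $\delta_n^2/\tau$ for finite classes in Theorem 4.2 is sharp up to logarithms. When $\zeta>d/2$, two policies already produce the peak, but a rich policy class makes the decay beyond the peak polynomially slower.

## 5 Proof Sketch

This section derives Theorems 4.1 and 4.2 from four lemmas, which are proved in Appendix B. Theorem 4.3 is proved in Appendix C.

### 5.1 Useful Lemmas

For fixed $\pi$, let $b_f=f-\mathcal T^\pi f$. Let $f_\pi$ attain $\widetilde{\mathcal R}(\pi)$, and let $b_\pi$ be its residual. Put $\mathcal R_0(\pi)=(1-\gamma)(J(\mu)-J(\pi))$.

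**Lemma 5.1.** *Let $\pi\in\Pi$ and $\mathcal C(\pi;\mu)\le\bar C$. Then*
$$\mathcal R(\pi,f)=\mathcal R_0(\pi)+\mathbb E_\mu[(1-w^\pi)b_f],\qquad 0\le\widetilde{\mathcal R}(\pi)-\mathcal R_0(\pi)\le\tau\|w^\pi-1\|\le\tau\sqrt{\bar C}.\tag{1}$$
*If $\tau>0$, there is $\lambda\in[0,\Lambda]$ such that every $f\in\mathcal F$ satisfies*
$$\mathcal R(\pi,f)-\lambda(\|b_f\|^2-\epsilon)\le\widetilde{\mathcal R}(\pi)-\lambda\|b_f-b_\pi\|^2.\tag{2}$$

Let $Z(g,D)=(\mathbb E_n-\mathbb E)[2gD-g^2]$, where $D$ ranges over the functions $D_{\pi,f}$ with $\pi\in\Pi$ and $f\in\mathcal F$. For a fixed $g_*$ with $\|g_*\|_\infty\le1$, define
$$A(g_*)=\sup_D|Z(g_*,D)|,\qquad W(g_*,t)=\sup_{g\in\mathcal G,\,D}\frac{|Z(g,D)-Z(g_*,D)|}{t+\|g-g_*\|}.$$
Also let $U=\sup_{\pi,f}|(\mathbb E_n-\mathbb E)[f(s,a)-f(s,\pi)]|$.

**Lemma 5.2.** *For $\delta_n\le t\le1$,*
$$\mathbb EU\lesssim\omega_n,\qquad \mathbb EA(g_*)\lesssim\|g_*\|\,\omega_n,\qquad \mathbb EW(g_*,t)^2\lesssim\Delta_n(t)^2.$$

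**Lemma 5.3.** *For $0<t\le\tau\le\sqrt{\epsilon_0}$,*
$$\mathfrak M(n,\epsilon)\gtrsim\frac t\tau\min\{t,\ t^{-p/2}n^{-1/2}\}.$$
*The bound holds on instances where the transitions and $\mu$ are known and all policies in $\Pi$ have the same known return.*

**Lemma 5.4.** *For $0\le\epsilon\le\epsilon_0$, $\mathfrak M(n,\epsilon)\gtrsim n^{-1/p}$.*

### 5.2 Main Proof

*Proof of Theorem 4.2.* First let $\tau\ge\delta_n$. Since $\mathbb E[D_{\pi,f}\mid s,a]=b_f$,
$$\widehat{\mathcal E}(\pi,f)=\max_{g\in\mathcal G}\big\{\|b_f\|^2-\|g-b_f\|^2+Z(g,D_{\pi,f})\big\}.\tag{3}$$
Put $W=W(0,\tau)$, $W_\pi=W(b_\pi,\delta_n)$, and
$$V=2\tau W+W^2/4,\qquad V_\pi=\delta_n^2+A(b_\pi)+2\delta_nW_\pi+W_\pi^2/4.$$

Apply (3) to $f_\pi$, centering $Z$ first at $0$ and then at $b_\pi$. The inequality $xy-x^2\le y^2/4$ gives $\widehat{\mathcal E}(\pi,f_\pi)\le\epsilon+\min\{V,V_\pi\}$. Hence every $\pi\in\Pi$, covered or not, satisfies
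$$\widehat{\mathcal R}(\pi)\ge\widetilde{\mathcal R}(\pi)-U-\Lambda\min\{V,V_\pi\}.\tag{4}$$

Now take $\pi=\pi^*$ and any $f\in\mathcal F$. By completeness, some $g\in\mathcal G$ is within $\delta_n$ of $b_f$. Using this $g$ in (3),
$$\begin{aligned}\widehat{\mathcal E}(\pi,f)&\ge\|b_f\|^2-\delta_n^2-A(b_\pi)-W_\pi(2\delta_n+\|b_f-b_\pi\|)\\&\ge\|b_f\|^2-\|b_f-b_\pi\|^2-V_\pi.\end{aligned}$$
Since $\Lambda x_+\ge\lambda x$ for all real $x$, inequality (2) yields
$$\widehat{\mathcal R}(\pi^*)\le\widetilde{\mathcal R}(\pi^*)+U+\Lambda V_{\pi^*}.\tag{5}$$

By (4) and (5), the excess risk is at most $2U+\Lambda V_{\pi^*}+\Lambda\min\{V,V_{\widehat\pi}\}$. For each fixed $\pi$, Lemma 5.2 gives
$$\Lambda\,\mathbb EV\lesssim\Delta_n(\tau),\qquad \Lambda\,\mathbb EV_\pi\lesssim\delta_n^2/\tau+\omega_n\lesssim\Delta_n(\tau).$$
This proves the general bound. For finite $\Pi$, use $V_{\widehat\pi}\le\sum_\pi V_\pi$.

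If $\tau<\delta_n$, then $\widetilde{\mathcal R}(\widehat\pi,\epsilon)\le\widetilde{\mathcal R}(\widehat\pi,\delta_n^2)$. By (1), $\widetilde{\mathcal R}(\pi^*,\delta_n^2)\le\widetilde{\mathcal R}(\pi^*,\epsilon)+\sqrt{\bar C}\delta_n$. The claim follows from the case $\tau=\delta_n$. ∎

*Proof of Theorem 4.1.* Let $\tau\ge\delta_n$. Direct integration shows that $\Delta_n(\tau)$ has order $\tau^{-p/2}n^{-1/2}$ for $p<2$ and order $\delta_n^2/\tau+n^{-1/p}$ for $p>2$. For $p=2$ it is $O(\delta_n^2\log n/\tau)$. Theorem 4.2 therefore gives the upper bounds. Lemma 5.3 with $t=\tau$ and $t=\delta_n$, together with Lemma 5.4, gives the lower bounds.

Let $\tau\le\delta_n$. Lemma 5.3 with $t=\tau$ gives $\mathfrak M(n,\epsilon)\gtrsim\tau$. By (1), $|\mathfrak M(n,\epsilon)-\mathfrak M(n,0)|\le\sqrt{\bar C}\tau$. These two facts give the first case. The last claim follows from $\Delta_n\lesssim\delta_n$ and the choice $\epsilon=\delta_n^2\wedge\epsilon_0$. ∎

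## 6 Conclusion

The regression exponent in the bound of Wu et al. is optimal in the worst case over the tolerance. Their $\sqrt\epsilon$ term is necessary below the critical tolerance and removable above it, where the minimax error decreases. Solving the pessimistic game can be statistically hard even when the best policy for the return is known.

We have treated finite action sets and independent transitions. Independent data are $\mathcal C$-mixing, so the lower bounds also apply to that sampling model. The upper bound is proved only for independent data, and our learner is not claimed to be computationally efficient. The examples behind Lemma 5.3 and Theorem 4.3 use values close to the ceiling of the critic class. We do not determine the rate when $Q^\pi$ stays well inside that class.

# Appendix

## A Table of Notation

The lower bounds are easier to describe in terms of costs.

| Notation | Meaning |
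|---|---|
| $c=1-\gamma-\bar r$ | Mean cost |
| $u=1-f$ | Distance of the critic below its ceiling, so $u\ge0$ |
| $e=u-c-\gamma P^\pi u$ | The negative residual, $e=-b_f$ |
| $v=w^\pi-1$ | Centered density ratio |

In this notation, the identity in (1) reads
$$\mathcal R(\pi,f)=\mathbb E_\mu[v(c+e)].\tag{6}$$
All rewards in the examples are Bernoulli and are independent of the next state given $(s,a)$.

## B Proofs of the Lemmas

### B.1 Proof of Lemma 5.1

The flow equations for the two occupancy measures give
$$\begin{aligned}\mathbb E_\mu b_f&=\mathcal R(\pi,f)+(1-\gamma)\big(\mathbb E_\nu f(s,\pi)-J(\mu)\big),\\ \mathbb E_{\rho^\pi}b_f&=(1-\gamma)\big(\mathbb E_\nu f(s,\pi)-J(\pi)\big).\end{aligned}$$
Subtracting proves the identity. The inequalities follow from the feasibility of $Q^\pi$, Cauchy–Schwarz, and $\mathbb E_\mu(w^\pi)^2\le\bar C$.

The adversary solves a convex program in which $Q^\pi$ is strictly feasible. Hence there is $\lambda\ge0$ such that $f_\pi$ maximizes the left side of (2) over $\mathcal F$ and $\lambda(\|b_\pi\|^2-\epsilon)=0$. Expanding this quadratic around $f_\pi$ and using first-order optimality proves (2).

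If $\lambda>0$, then $\|b_\pi\|=\tau$. Taking $f=Q^\pi$ in (2) gives $2\lambda\tau^2\le\widetilde{\mathcal R}(\pi)-\mathcal R_0(\pi)\le\tau\sqrt{\bar C}$. Thus $\lambda\le\Lambda$. ∎

### B.2 Proof of Lemma 5.2

We use two standard facts.

- **Dudley's bound.** A class with empirical $L_2$ radius at most $R$ and empirical covering numbers $N(u)$ has Rademacher average $O\big(a+n^{-1/2}\int_a^R\sqrt{1+\log N(u)}\,du\big)$ for every $a\in(0,R]$.
- **Variance of a supremum.** For a uniformly bounded class, $S=\sup_X|(\mathbb E_n-\mathbb E)X|$ satisfies $\operatorname{Var}S\lesssim(\sup_X\mathbb EX^2+\mathbb ES)/n$ (Boucheron, Lugosi, and Massart 2013, Theorem 11.10).

The functions $D_{\pi,f}$ are bounded by $2$. They and the functions defining $U$ have sup-norm entropy $O(u^{-p})$. Symmetrization and Dudley's bound give $\mathbb EU\lesssim\omega_n$.

Let $\|\cdot\|_n$ be the empirical $L_2$ norm. The class $\{g_*(2D-g_*)\}$ has empirical radius at most $5\|g_*\|_n$ and entropy $O((\|g_*\|_n/u)^p)$. The same argument gives the bound on $A(g_*)$.

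For the last claim, set $X_{g,D}=(g-g_*)(2D-g-g_*)$. Then
$$|X_{g,D}|\le6|g-g_*|,\qquad |X_{g,D}-X_{g',D'}|\le6\|g-g'\|_\infty+2|g'-g_*|\,\|D-D'\|_\infty.$$
For $x\ge\delta_n$, let $S_x$ be the supremum of $|(\mathbb E_n-\mathbb E)X_{g,D}|$ over all $D$ and all $g\in\mathcal G$ with $\|g-g_*\|\le x$. Let $\hat x$ be the maximum of $\|g-g_*\|_n$ over these $g$. Empty suprema are zero.

Bernstein's inequality and a union bound give $\mathbb E\hat x^2\lesssim x^2+(1+\log|\mathcal G|)/n\lesssim x^2$. The class has empirical radius at most $6\hat x$ and entropy $O\big((u\vee\delta_n)^{-p}+(\hat x/u)^p\big)$. Dudley's bound with $a=\hat xn^{-1/p}$ gives
$$\mathbb ES_x\lesssim\mathbb E[\hat x\Delta_n(\hat x)]\lesssim x\Delta_n(x),$$
because $x\mapsto x\Delta_n(x)$ is increasing, concave and zero at zero. In particular $\mathbb ES_x\lesssim x^2$, so $\operatorname{Var}S_x\lesssim x^2/n$.

With $L=\lceil\log_2(2/t)\rceil$, we have $W(g_*,t)\le2\max_{0\le j\le L}S_{2^jt}/(2^jt)$. Separating the means from the fluctuations,
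$$\mathbb EW(g_*,t)^2\lesssim\Delta_n(t)^2+(L+1)/n\lesssim\Delta_n(t)^2.$$
The last step uses $L+1\lesssim t^{-p}$. ∎

### B.3 An Extension Lemma

Fix four disjoint closed subcubes of $[0,1]^d$ of equal size. Divide each into cubic cells of side $h$. All state spaces below consist of cell centers.

**Lemma B.1.** *Suppose $F:\mathcal S\to\mathbb R$ has oscillation at most $o_1$ overall and at most $o_2$ within each subcube. Then $F$ has an extension with values in $[\min F,\max F]$ and $|F|_\zeta\lesssim o_1+o_2h^{-\zeta}$.*

*Proof.* For each subcube, choose one value that $F$ takes there, or any value of $F$ if the subcube contains no state. Interpolate these four constants with a fixed smooth partition of unity whose $j$th member equals one on the $j$th subcube.

Correct the value at each state by a multiple of a rescaled smooth bump. The bump takes values in $[0,1]$, equals one at the state, and is supported inside its cell. Every value of the result is a convex combination of values of $F$. The first step has seminorm $O(o_1)$, and the disjoint corrections have seminorm $O(o_2h^{-\zeta})$. ∎

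### B.4 Proof of Lemma 5.3

**Step 1: the instances.** Let $M=\lceil t^{-p}\rceil$. Take $2M$ states in one subcube, with $h^\zeta\asymp t$, and group them into $M$ pairs. Every state is absorbing, and $\nu$ is uniform. The actions are $0,1,2$, with behavior probabilities $(\alpha,1-2\alpha,\alpha)$, where $\alpha=(1-\gamma)/8$. Every policy has concentrability at most $1/\alpha\le\bar C$.

Call $y:\mathcal S\to\{0,1\}$ a *marking* if it equals one at exactly one state of each pair. For a small constant $c_1$, put
$$\eta=c_1t,\qquad \beta=c_1\min\{t,\ t^{-p/2}n^{-1/2}\}.$$
MDPs are indexed by markings $y$, and the policies in $\Pi$ by markings $\sigma$:
$$c(x,\cdot)=\Big(\beta y(x),\ 0,\ \frac{1-\gamma}2\Big),\qquad \pi_\sigma(\cdot|x)=\big(0,\ 1-\eta\sigma(x),\ \eta\sigma(x)\big).$$
The return $J(\pi_\sigma)$ depends on neither $\sigma$ nor $y$.

By Lemma B.1, $\beta y$ and $\eta\sigma$ have range-preserving extensions with seminorm $O(c_1)$. The formula
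$$\mathcal T^{\pi_\sigma}f(\cdot,a)=\bar r(\cdot,a)+\gamma f(\cdot,1)+\gamma\eta\sigma\,\big(f(\cdot,2)-f(\cdot,1)\big)$$
then defines an extension with values in $[0,1]$. By the product rule, its seminorm is at most $\gamma+O(c_1)\le1$. Thus all three assumptions hold.

**Step 2: the game at one state.** Equip $\mathbb R^3$ with the inner product $\langle\cdot,\cdot\rangle$ weighted by the behavior probabilities, and write $|\cdot|$ for its norm. Put $\Gamma=\gamma/(1-\gamma)$ and $w=w^{\pi_\sigma}(x,\cdot)$. Solving $e=u-c-\gamma u(x,\pi_\sigma)$ for $u$ gives
$$u_a=(c+e)_a+\Gamma\langle w,c+e\rangle.\tag{7}$$
In particular, $u_0=q+\langle k,e\rangle$, where
$$k=(1/\alpha,0,0)+\Gamma w,\qquad q=\langle k,c\rangle=\beta y+\frac\gamma2\eta\sigma.$$

Let $m=-\langle v,k\rangle/|k|^2$ and $v^\perp=v+mk$, so that $v^\perp\perp k$. At a state with $\sigma=0$,
$$\langle v,k\rangle=-1+\Gamma\frac{2\alpha}{1-2\alpha}\in[-1,-2/3],\qquad |k|^2>1/\alpha.$$
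Consequently,
$$0<m<\alpha,\qquad v^\perp_0=-1+m/\alpha<0<v^\perp_1.\tag{8}$$
The quantities $k,m,v^\perp$ are smooth functions of $\eta\sigma$. They change by $O(\eta)$ when $\sigma=1$, so (8) holds at all states with constant margins.

**Step 3: the optimal critic.** Define
$$K=\mathbb E_\nu\frac{q^2}{|k|^2},\qquad N^2=\mathbb E_\nu|v^\perp|^2,\qquad \theta=\frac{\sqrt{\tau^2-K}}N,\qquad e=\theta v^\perp-\frac{qk}{|k|^2}.$$
Here $N\asymp1$ does not depend on the markings. Since $q\le2c_1\tau$, we have $\theta\asymp\tau$. By construction, $\|e\|=\tau$ and $u_0=0$.

Subtracting the case $a=0$ in (7),
$$u_1=\theta(v_1^\perp-v_0^\perp)+O(\eta),\qquad u_2=(1-\gamma)/2+O(\tau).$$
Both lie in $[0,1]$ when $c_1$ and $\epsilon_0$ are small. Each has oscillation $O(\eta)$ over the states. Lemma B.1 shows that $1-u\in\mathcal F$, so this critic is feasible.

To prove optimality, write $e/\theta=v+\lambda k$, where $\lambda=m-q/(\theta|k|^2)\ge0$ at every state. Any other feasible critic has $\|e'\|\le\|e\|$ and $\langle k,e'-e\rangle=u'_0\ge0$. Therefore
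$$\mathbb E_\nu\langle v,e'-e\rangle=\theta^{-1}\mathbb E_\nu\langle e,e'-e\rangle-\mathbb E_\nu[\lambda u_0']\le0.$$
By (6), we obtain the exact formula
$$\widetilde{\mathcal R}(\pi_\sigma)=\mathbb E_\nu\langle v,c\rangle+\mathbb E_\nu[mq]+N\sqrt{\tau^2-K}.\tag{9}$$

**Step 4: the cross term.** Let $z$ be the fraction of pairs on which $\sigma=y$. For $i\in\{0,1\}$, let $m_i$ and $j_i$ be the values of $m$ and $|k|^{-2}$ at states with $\sigma=i$.

The first term of (9) does not depend on the markings. The second is affine in $z$, with slope $\beta(m_1-m_0)/2=O(\beta\eta)$. Finally,
$$K=\frac z2\,j_1\Big(\beta+\frac{\gamma\eta}2\Big)^2+\frac{1-z}2\Big(j_1\frac{\gamma^2\eta^2}4+j_0\beta^2\Big),$$
so
$$\frac{dK}{dz}=\frac{\gamma j_1\beta\eta+(j_1-j_0)\beta^2}2\gtrsim\beta\eta.$$
For small $\epsilon_0$, the derivative of (9) in $z$ is therefore at most $-c_2\beta\eta/\tau$, with a constant $c_2>0$. Hence
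$$\widetilde{\mathcal R}(\pi_\sigma)-\widetilde{\mathcal R}(\pi_y)\ge c_2(1-z)\beta\eta/\tau.\tag{10}$$

**Step 5: Assouad's argument.** Draw $y$ uniformly. Switching its mark in one pair changes two Bernoulli means by $\beta$, on a set of $\mu$-mass $\alpha/M$. These means are bounded away from $0$ and $1$. The Kullback–Leibler divergence between the two sample laws is thus $O(n\beta^2/M)=O(c_1^2)$.

For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/2$. Any learner then marks each pair incorrectly with probability at least $1/4$. So $\mathbb E(1-z)\ge1/4$, and (10) proves the lemma. ∎

### B.5 Proof of Lemma 5.4

Use $M=2n$ pairs of absorbing states, the actions $0,1$, and uniform behavior. Let $\bar r(x,a)=(1-\gamma)a$. For a marking $y$, the initial distribution gives mass $3/(4M)$ to each marked state and $1/(4M)$ to each other state.

The policies are $\pi_\sigma(1|x)=1/2+\eta\sigma(x)$, with $\eta=c_1M^{-1/p}$. The assumptions are verified as in Step 1 above, and $|w^{\pi_\sigma}-1|\le2\eta$.

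With $z$ as before, $\mathcal R_0(\pi_\sigma)=-(1-\gamma)\eta(1/4+z/2)$. By (1),
$$\widetilde{\mathcal R}(\pi_\sigma)-\widetilde{\mathcal R}(\pi_y)\ge\eta\big((1-\gamma)(1-z)/2-2\tau\big).$$
At least half of the pairs are never observed. Under the uniform prior on $y$, their marks remain uniform given the data. Thus $\mathbb E(1-z)\ge1/4$, and the claim follows for $\tau\le(1-\gamma)/32$. ∎

## C Proof of Theorem 4.3

Write $x_-=\max\{-x,0\}$.

**Lemma C.1.** *For each $k\ge1$, there are probability measures $\xi_0,\xi_1$ on $[-1,1]$ with equal moments up to order $k$ and $\int x_-^2\,d(\xi_1-\xi_0)\gtrsim k^{-2}$.*

*Proof.* Let $E$ be the error of best uniform approximation of $\phi(x)=x_-^2$ on $[-1,1]$ by polynomials of degree $k$. Hahn–Banach duality gives such measures with difference $2E$ (Lepski, Nemirovski, and Spokoiny 1999; Cai and Low 2011). It remains to show $E\gtrsim k^{-2}$.

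Let $P_j$ be the best approximant of degree $2^jk$. By Jackson's theorem, its error is $O(\min\{E,(2^jk)^{-2}\})$. Apply Bernstein's derivative inequality to $P_{j+1}-P_j$ and sum over $j$:
$$\sup_{|x|\le1/2}|\phi'-P_0'|\lesssim\sum_{j\ge0}2^jk\min\{E,(2^jk)^{-2}\}\lesssim\sqrt E.$$
Now $\phi'=x-|x|$, and the best degree-$k$ approximation of $|x|$ has error of order $1/k$ by Bernstein's classical theorem. Hence $\sqrt E\gtrsim1/k$. ∎

**Step 1: the instances.** Let $M=\lceil\delta_n^{-p}\rceil$ and $h^\zeta\asymp\delta_n$. In the four subcubes, place respectively the initial state $s_0$, a sink $s_\infty$, and two sets $X^\pm=\{x_1^\pm,\dots,x_M^\pm\}$. The actions are $+$ and $-$.

Fix a small constant $\kappa>0$. The transitions are as follows.

- From $(s_0,+)$, move to a uniform point of $X^+$ with probability $\kappa$.
- From $(s_0,-)$, move to a uniform point of $X^-$ with probability $(1-\gamma)\kappa$.
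- In every other case, move to $s_\infty$.

The policy $\pi_+$ plays $+$ at $s_0$ and is uniform elsewhere. It satisfies Assumption 4.1 by Lemma B.1 and the choice of $B_0$. Every policy has state occupancy at most twice that of $\mu$, so its concentrability is at most $4$.

Put $\alpha=\gamma(1-\gamma)\kappa/2$, and define
$$m_+=\mu(\{s_0\}\cup X^+)=1-\gamma+\alpha,\qquad m_-=\mu(X^-)=(1-\gamma)\alpha.$$
Take $k=\lceil\log n\rceil$ in Lemma C.1, and let $\beta=c_1\min\{\tau,\delta_n\}$ with $c_1\le1/2$ small. By continuity, there is $\theta_0\in[\tau,\tau/\sqrt{m_+}]$ such that
$$m_+\theta_0^2+m_-\int(\theta_0-\beta x_-)^2\,d\xi_0(x)=\tau^2.\tag{11}$$

For $y\in[-1,1]^M$, set $q_i=\theta_0+\beta y_i>0$. The costs are
$$c(x_i^-)=q_i,\quad c(x_i^+)=(1-\gamma)q_i,\quad c(s_\infty)=0,\quad c(s_0,+)=\kappa,\quad c(s_0,-)=\kappa+\frac{2G}{1-\gamma}.$$
Away from $s_0$ they do not depend on the action. The number $G\in(0,\tau]$ is chosen in Step 3 and does not depend on $y$. The contributions of $X^+$ and $X^-$ cancel, so $\mathcal R_0(\pi_+)=-G$. This proves property 2.

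Take $\sqrt{\epsilon_0}$ much smaller than $\kappa$. For any $\pi$ and $f\in\mathcal F$, each section of $\mathcal T^\pi f$ takes values in $[0,1]$. Its oscillation is $O(\kappa)$ overall and $O(\beta)$ in each subcube. Lemma B.1 gives completeness, which proves property 1.

**Step 2: the risk of $\pi_+$.** For a probability measure $\xi$ on $[-1,1]$ and $\theta>0$, define
$$H_\xi(\theta)=\frac{\tau^2}{2\theta}+\frac{(m_++m_-)\theta}2-\frac{m_-}{2\theta}\int(\theta-\theta_0-\beta x)_+^2\,d\xi(x).$$
Its derivative satisfies
$$2\theta^2H_\xi'(\theta)=m_+\theta^2+m_-\int\big(\theta\wedge(\theta_0+\beta x)\big)^2d\xi(x)-\tau^2.\tag{12}$$
The right side increases in $\theta$. By (11) and $m_+\ge m_-$, it is nonpositive at $\theta_0-\beta$ and nonnegative at $\theta_0+\beta$. So the minimizer of $H_\xi$ always lies in $[\theta_0-\beta,\theta_0+\beta]$, and it equals $\theta_0$ when $\xi=\xi_0$. Also $0<\min H_\xi\le H_\xi(\tau)\le\tau$.

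Let $\hat\xi$ be the empirical distribution of $y_1,\dots,y_M$. We claim that
$$\widetilde{\mathcal R}(\pi_+)=-G+\min_\theta H_{\hat\xi}(\theta).\tag{13}$$

For the upper bound, take any feasible critic and average $u$ and $e$ over actions away from $s_0$. This preserves (6) and $u\ge0$, and it does not increase $\|e\|$. The ratio $v$ equals $\pm1$ at $(s_0,\pm)$ and on $X^\pm$. At the sink, $\rho^{\pi_+}-\mu$ has mass $-\gamma\alpha$.

With $u_\infty=u(s_\infty)\ge0$, we have
$$e(s_\infty)=(1-\gamma)u_\infty,\qquad e(x_i^-)\ge-q_i-\gamma u_\infty.$$
Replace $e(s_\infty)$ by $0$ and $e(x_i^-)$ by $\max\{e(x_i^-),-q_i\}$. This does not increase $\|e\|$. In (6), it gains $\gamma\alpha(1-\gamma)u_\infty$ at the sink and loses at most the same amount on $X^-$.

We may therefore assume $e(s_\infty)=0$ and $e(x_i^-)\ge-q_i$. Add $(\tau^2-\|e\|^2)/(2\theta)\ge0$ to (6) and maximize coordinatewise, using
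$$\max_{e\ge-q}\Big(-e-\frac{e^2}{2\theta}\Big)=\frac\theta2-\frac{(\theta-q)_+^2}{2\theta}.$$
The result is $-G+H_{\hat\xi}(\theta)$.

For equality, let $\theta$ be the minimizer and take
$$e(s_0,\pm)=\pm\theta,\qquad e(x_i^+)=\theta,\qquad e(x_i^-)=-(\theta\wedge q_i),\qquad e(s_\infty)=0.$$
By (12), $\|e\|=\tau$. The corresponding $u$ is nonnegative, since $\theta\le\kappa$. It is $O(\kappa)$ everywhere and has oscillation $O(\beta)$ in each subcube. Thus $1-u\in\mathcal F$ by Lemma B.1, and (13) follows.

**Step 3: reduction to a test.** For an arbitrary policy $\pi$, put $t=\pi(+|s_0)-\pi(-|s_0)$. Suppose $f$ does not depend on the action away from $s_0$. Since $s_0$ is never re-entered, its residual is the same for all policies, and $\mathcal R(\pi,f)=t\,\mathcal R(\pi_+,f)$.

Use the optimal critic from Step 2 when $t\ge0$, and use $Q^{\pi_+}$ when $t<0$. This gives $\widetilde{\mathcal R}(\pi)\ge t_+\widetilde{\mathcal R}(\pi_+)$. Since $\widetilde{\mathcal R}(\mu)=0$, the excess risk is at least
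$$t_+\widetilde{\mathcal R}(\pi_+)-\min\{0,\widetilde{\mathcal R}(\pi_+)\}\ge0.\tag{14}$$

Let $h_j=\min H_{\xi_j}$ and choose $G=(h_0+h_1)/2$. By Lemma C.1,
$$\Delta:=h_0-h_1\ge H_{\xi_0}(\theta_0)-H_{\xi_1}(\theta_0)\gtrsim\frac{\beta^2}{\tau k^2}.$$

Under prior $j$, draw the $y_i$ independently from $\xi_j$. On $[\theta_0-\beta,\theta_0+\beta]$, integration by parts bounds $|H_{\hat\xi}-H_{\xi_j}|$ by $O(\beta^2/\tau)$ times the Kolmogorov distance between $\hat\xi$ and $\xi_j$. That distance is $O_P(M^{-1/2})$ by the Dvoretzky–Kiefer–Wolfowitz inequality, and $M/k^4\to\infty$. By (13), with probability $1-o(1)$,
$$\widetilde{\mathcal R}(\pi_+)\ge\Delta/4\ \text{ under prior }0,\qquad \widetilde{\mathcal R}(\pi_+)\le-\Delta/4\ \text{ under prior }1.\tag{15}$$

**Step 4: the priors are indistinguishable.** Condition on all triples $(s,a,s')$, whose law does not depend on $y$. Let $n_i$ count the observations at $x_i^+$ or $x_i^-$. Under either prior, the rewards in different blocks $i$ are independent. The remaining rewards have a common law.

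Relative to $y_i=0$, the likelihood ratio of block $i$ is $\prod_{l\le n_i}(1+y_i\varepsilon_l)$. Under the reference law, the $\varepsilon_l$ are independent and centered, with variance at most $C\beta^2$.

Expand this product. Its monomials in the $\varepsilon_l$ are orthogonal, and those of degree at most $k$ have the same coefficients under both priors. The total variation distance for block $i$ is therefore at most
$$\Big(\sum_{l>k}\binom{n_i}l(C\beta^2)^l\Big)^{1/2}.$$
We have $\mathbb E\binom{n_i}l\le(n/M)^l/l!$, and $Cn\beta^2/M\le1$ for small $c_1$. Summing over blocks and applying Jensen's inequality, the two mixture laws satisfy
$$\mathrm{TV}\le M\Big(\sum_{l>k}\frac1{l!}\Big)^{1/2}\le\frac M{\sqrt{k!}}\longrightarrow0.$$

By (14) and (15), the two Bayes risks of any learner sum to at least
$$\frac\Delta4\Big(\mathbb E_0t_++\mathbb E_1(1-t_+)-o(1)\Big)\ge\frac\Delta4\big(1-\mathrm{TV}-o(1)\big).$$
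All $o(1)$ terms are uniform in $\epsilon$. Since $\Delta\gtrsim\min\{\tau,\delta_n^2/\tau\}/\log^2n$, property 3 follows. ∎
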